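\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Uniform superiority among the likelihood ratio, Wald,\\ score and gradient tests of many restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest attainable local power is derived for testing a number of regression coefficients proportional to the sample size, in canonical generalised linear models whose tested covariates are Gaussian with unknown covariance. A gradient statistic built on least squares attains it. Unless the response is normal, the likelihood ratio, Wald and ordinary gradient tests fall strictly below it at every local alternative. The score test attains it if and only if the null variances are asymptotically constant. Thus a uniform superiority property, absent in fixed dimension, holds to first order. When the null model has only an intercept and is skewed, and the proportion of tested coefficients is small, the four tests are completely ranked.
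\end{abstract}

\section{Introduction}

The gradient test of Terrell (2002) competes with the classical likelihood ratio, Wald and score tests. When the number of parameters is fixed, all four have the same limiting power under Pitman alternatives. The terms of order $n^{-1/2}$ were found by Hayakawa (1975), by Harris and Peers (1980) and, for the gradient test, by Lemonte and Ferrari (2012), who concluded that none of the four is uniformly superior. The known optimality of the score test appears at order $n^{-1}$ and concerns power averaged over directions (Mukerjee, 1990). We show that the answer changes when many restrictions are tested.

Let $y_1,\ldots,y_n$ be independent given the covariates, with densities $\exp\{y\eta_l-b(\eta_l)\}$ relative to a fixed measure, where
\[
\eta_l=\bm w_l^\top\bm\theta_1+\bm x_l^\top\bm\theta_2,\qquad \bm\theta_1\in\mathbb R^q,\quad\bm\theta_2\in\mathbb R^f .
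\]
The design matrix is $\bm X=(\bm X_1,\bm X_2)$, and we test $\mathcal H_0:\bm\theta_2=\bm0$. Write $\widehat{\bm\theta}$ and $\widetilde{\bm\theta}$ for the unrestricted and restricted maximum likelihood estimators, $\widetilde{\bm r}$ for the vector of restricted residuals $y_l-b'(\bm w_l^\top\widetilde{\bm\theta}_1)$, and $\bm U(\widetilde{\bm\theta})=\bm X^\top\widetilde{\bm r}$ for the score. Let $S_1$, $S_2$ and $S_3$ be the likelihood ratio, Wald and score statistics, and let
\[
S_4=\bm U(\widetilde{\bm\theta})^\top(\widehat{\bm\theta}-\widetilde{\bm\theta}),\qquad
S_5=\bm U(\widetilde{\bm\theta})^\top(\bm X^\top\bm X)^{-1}\bm X^\top\widetilde{\bm r}.
\]
Here $S_4$ is the gradient statistic. In $S_5$ the difference $\widehat{\bm\theta}-\widetilde{\bm\theta}$ is replaced by the least squares coefficients of $\widetilde{\bm r}$ on $\bm X$.

Portnoy (1988) obtained the limit of the likelihood ratio statistic in exponential families of dimension $o(n^{2/3})$. For dimension proportional to $n$ and Gaussian covariates, the first order behaviour of convex estimators is known from El Karoui et al.\ (2013), Donoho and Montanari (2016) and Thrampoulidis et al.\ (2018). In that regime Sur et al.\ (2019) and Sur and Cand\`es (2019) found a rescaled chi-square null limit for the logistic likelihood ratio test of a \emph{fixed} number of restrictions, and Louart (2026) proved a central limit theorem for linear functionals of regularised estimators. Goeman et al.\ (2011) and Guo and Chen (2016) test many coefficients by quadratic forms in the score, and Ingster et al.\ (2010) give detection boundaries for the normal linear model. These works do not compare the powers of the four tests when $f$ is of order $n$.

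In this paper $f/n\to\kappa>0$, $q$ is fixed and the $\bm x_l$ are Gaussian. We prove that $S_5$ gives an asymptotically uniformly most powerful invariant test, which is also asymptotically maximin among all tests. We then prove that, in every non-normal model considered, no test based on a smooth sum over the maximum likelihood fitted values reaches this power at any local alternative. This covers $S_1$, $S_2$ and $S_4$. The results are then specialised to a one-parameter null model, and we end with a short discussion.

\section{Notation and preliminaries}

We make the following assumptions.
\begin{enumerate}
\item[(A1)] $b$ is finite on $\mathbb R$, $b''>0$, and $|b^{(j)}|\le C_jb''$ for each $j\ge3$. This holds for normal, Poisson and all bounded responses.
\item[(A2)] $q\ge0$ is fixed. The $\bm w_l$ are non-random and uniformly bounded. Their empirical law $\mu_n$ converges weakly to a law $\mu$ with non-singular second moment matrix.
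\item[(A3)] The $\bm x_l$ are independent $N(\bm\Gamma^\top\bm w_l,\bm\Sigma)$, where $\bm\Gamma$ and the positive definite $\bm\Sigma$ are unknown and unrestricted.
\item[(A4)] $f/n\to\kappa\in(0,\kappa^*)$, with $\kappa^*$ defined below.
\end{enumerate}
A test is \emph{invariant} if it is unchanged by $\bm X_2\mapsto\bm X_2\bm A+\bm X_1\bm C$ for non-singular $\bm A$, that is, if it depends only on $\bm y$ and the column space $\col\bm X$. All five statistics are invariant. The power of an invariant test depends only on $\bm\beta_n=\bm\theta_1+\bm\Gamma\bm\theta_2$ and $\tau_n^2=\bm\theta_2^\top\bm\Sigma\bm\theta_2$. The local alternatives are
\[
\mathcal H_{1n}:\quad\bm\beta_n\to\bm\beta,\qquad\sqrt n\,\tau_n^2\to\epsilon\in[0,\infty),
\]
with $\bm\theta_2$ in any direction. Null sequences are included. A test has \emph{asymptotic level} $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ along every null sequence with $\bm\beta_n\to\bm\beta$.

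Let $\bm w\sim\mu$, let $y$ have natural parameter $\eta=\bm w^\top\bm\beta$, and let $g\sim N(0,1)$ be independent of both. Put $r=y-b'(\eta)$, $D=b''(\eta)$ and
\[
I=E(D),\qquad\Lambda_0=\tfrac12(r^2-D)-r\bm w^\top\bm\beta_*,\qquad J=E(\Lambda_0^2),
\]
where $\bm\beta_*$ makes $E(\Lambda_0r\bm w)=\bm0$. We write $\|\cdot\|$ for the $L^2$ norm. Let $[x]_y$ equal $\max(x,0)$ if $y$ is the lowest point of its support, $\min(x,0)$ if it is the highest, and $x$ otherwise. Then $\kappa^*=\inf_{\bm a}\|[g+\bm w^\top\bm a]_y\|^2\in(0,1]$. This has the form of the threshold for the existence of $\widehat{\bm\theta}$ found by Cand\`es and Sur (2020) and Koriyama and Bellec (2025).

A \emph{fit} is specified by an increasing function $\psi(v)=\psi_0(v)-r$. We use three:
\[
\psi_0(v)=b'(\eta+v)-b'(\eta)\ \ \text{(likelihood)},\qquad\psi_0(v)=Dv\ \ \text{(one-step)},\qquad\psi_0(v)=v\ \ \text{(least squares)}.
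\]
Evaluate $\psi$ at $(y_l,\bm w_l,\widetilde{\bm\theta}_1)$ in coordinate $l$, and let $\widehat{\bm v}\in\col\bm X$ solve $\bm X^\top\bm\psi(\widehat{\bm v})=\bm0$. The solution is unique when it exists; for the likelihood fit it is $\bm X(\widehat{\bm\theta}-\widetilde{\bm\theta})$. Each statistic has the form $S=\sum_lt(\widehat v_l,y_l,\bm w_l,\widetilde{\bm\theta}_1)$, with
\[
t_1=-2\int_0^v\psi,\qquad t_2=b''(\eta+v)(v-\bm w^\top\bm d)^2,\qquad t_3=t_4=t_5=rv .
\]
The statistics $S_1,S_2,S_4$ use the likelihood fit, $S_3$ the one-step fit and $S_5$ the least squares fit. In $t_2$ the vector $\bm d$ minimises the sum, or the expectation when one is taken. More generally, we call $S$ \emph{additive} if it is $S_2$, or if $t$ and all its derivatives in $(v,\bm\beta)$ are continuous and bounded by polynomials in $|v|+|y|+|\psi(v)|$, locally uniformly in $\bm\beta$.

The rest of this section finds the local power of an additive statistic. For $\bm a\in\mathbb R^q$ and $\sigma,\lambda>0$ define $x,v,\chi,\nu$ by
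\begin{equation}\label{prox}
v+\lambda\psi(v)=x=\bm w^\top\bm a+\sigma g,\qquad\chi=\lambda\psi(v)/\sigma,\qquad\nu=g-\chi=(v-\bm w^\top\bm a)/\sigma .
\end{equation}
A dot denotes $\partial/\partial g$, so that $\dot\chi=\lambda\psi'/(1+\lambda\psi')\in(0,1)$. We have $|v|\le|x|+\lambda|r|$ and $|\psi(v)|=|x-v|/\lambda$, and (A1) gives $b''\le C(1+|b'|)$. Hence $v$, $\chi$, $t$ and all their derivatives in $g$ and in the parameters are polynomially bounded in $|g|+|y|$, locally uniformly. This justifies the differentiations, Gaussian integrations by parts and laws of large numbers below. The state equations of the works cited above become
\begin{equation}\label{state}
E(\bm w\chi)=\bm0,\qquad E(\nu\chi)=0,\qquad E(\chi^2)=\kappa .
\end{equation}
They imply $E(\dot\chi)=E(g\chi)=\kappa$.

Put $\bm F=(\bm w^\top,\nu)^\top$. Differentiating (\ref{prox}) at fixed $g$ gives
\[
\dd\chi=\sigma^{-1}\dot\chi\,(\bm w^\top\dd\bm a+\nu\,\dd\sigma)+(1-\dot\chi)\chi\,\dd\log(\lambda/\sigma).
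\]
Since $\dd(\nu\chi+\chi^2/2)=\nu\,\dd\chi$ and $E(\bm F\chi)=\bm0$, the Jacobian determinant of (\ref{state}) at a solution is
\begin{equation}\label{jac}
\frac{2\det\bm M}{\lambda\sigma^{q+1}},\qquad
\bm M=\begin{bmatrix}E(\dot\chi\bm F\bm F^\top)&E\{(1-\dot\chi)\chi\bm F\}\\-E\{(1-\dot\chi)\chi\bm F^\top\}&E\{(1-\dot\chi)\chi^2\}\end{bmatrix}.
\end{equation}
It is positive, because the symmetric part of $\bm M$ is positive definite.

For existence we adapt the variational method of Koriyama and Bellec (2025). Let $\Psi(v)=\int_0^v\psi$ and, for $\sigma\ge0$,
\[
V(\bm a,\sigma)=\inf\{E\Psi(x-z):\|z\|\le\sigma\sqrt\kappa\},
\]
which is finite and convex. Let $\sigma>0$. As $\lambda$ grows, $v$ moves monotonically from $x$ to the possibly infinite zero of $\psi$, which is independent of $g$. So $\|x-v\|$ increases from $0$ to at least $\sigma$, and exactly one $\lambda$ gives $E(\chi^2)=\kappa$. Then $z=\sigma\chi$ attains the infimum, since it minimises $\Psi(x-z)+z^2/(2\lambda)$ pointwise, and $\nabla V=(\sigma/\lambda)E(\bm F\chi)$. Thus solutions of (\ref{state}) correspond to minimisers of $V$ with $\sigma>0$.

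From $\Psi(v)\ge-rv$ we get $V\ge-\sigma\sqrt{\kappa I}$, while $z=-\sigma\sqrt\kappa\operatorname{sign}r$ shows that $V(\bm0,\sigma)<0$ for small $\sigma>0$. Minimising sequences therefore avoid $\sigma=0$. Next, if $v_0$ is a bounded random variable and $h=\psi(v_0)$, convexity gives
\[
V(\bm a,\sigma)\ge\text{constant}+E(hx)-\sigma\sqrt\kappa\|h\| .
\]
Fix $(\bm a,\sigma)\ne\bm0$. For $h=[x]_y$ we have $E(hx)=\|h\|^2>\sigma\sqrt\kappa\|h\|$, by (A4) if $\sigma>0$ and by non-degeneracy of $y$ and $\bm w$ if $\sigma=0$. The range of $\psi$ is an interval whose closure contains a small positive multiple of $[x]_y$, so truncation shows that $[x]_y$ is an $L^2$ limit of positive multiples of variables $\psi(v_0)$. The strict inequality thus holds for some $h=\psi(v_0)$. Finitely many $v_0$ serve all directions, so $V\to\infty$ at infinity and a minimiser exists. The minimisers form a convex set and are isolated by (\ref{jac}). We have proved the following.

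\begin{lemma}\label{lem1}
For each fit, (\ref{state}) has a unique solution, and its Jacobian there is non-singular.
\end{lemma}

We next compute the finite-sample law of a fit. The method is the Kac--Rice formula, used for estimators by Skovgaard (1990) and, on the exponential scale, by Maillard et al.\ (2020) and Asgari et al.\ (2025). Let $\bm W$ be a fixed $n\times j$ matrix of full rank and $\bm G$ an $n\times k$ standard normal matrix, with $k\ge1$ and $j+k<n$. Let $\psi_1,\ldots,\psi_n$ be fixed smooth functions with positive derivatives, and let $\widehat{\bm v}=\bm W\bm a+\bm G\bm c$ solve $(\bm W,\bm G)^\top\bm\psi(\widehat{\bm v})=\bm0$. Let $\mathcal E$ be the event that it exists, with $\bm c\ne\bm0$ and $\bm\psi(\widehat{\bm v})\ne\bm0$. For $\bm g\in\mathbb R^n$ apply (\ref{prox}) coordinatewise, using the rows of $\bm W$. Call $(\bm a,\sigma,\lambda)$ a \emph{root at level} $K>0$ if the matrix $\bm F=(\bm W,\bm\nu)$ has full rank and
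\begin{equation}\label{root}
\bm F^\top\bm\chi=\bm0,\qquad|\bm\chi|^2=K .
\end{equation}
The Jacobian of (\ref{root}) is (\ref{jac}), with $j$ for $q$ and sums for expectations.

We use the area formula (Federer, 1969, Section 3.2): for smooth $\bm\phi$ and $h\ge0$, on the set where $\partial\bm\phi/\partial\bm\xi$ is non-singular,
\[
\int\sum_{\bm\xi:\,\bm\phi(\bm z,\bm\xi)=\bm0}h\,\dd\bm z=\int h\,|\det\partial\bm\phi/\partial\bm\xi|\,\delta(\bm\phi)\,\dd\bm z\,\dd\bm\xi .
\]
Here $\delta(\bm\phi)\dd\bm z\,\dd\bm\xi$ is surface measure on $\{\bm\phi=\bm0\}$ divided by $\det(\nabla\bm\phi\nabla\bm\phi^\top)^{1/2}$. Apply this to the equation for $\widehat{\bm v}$, with $\bm z=\bm G$ and $\bm\xi=(\bm a,\bm c)$. Write $\bm c$ in polar coordinates with radius $\sigma$, and rotate $\bm G$ into $(\bm\nu,\bm G_0)$, so that $\bm v=\bm W\bm a+\sigma\bm\nu$. Let $\bm H=\operatorname{diag}\psi_l'(v_l)$, let $\bm P$ project onto $\bm\psi^\perp$, and put
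\[
\bm Z=\bm P\{\bm H-\bm H\bm F(\bm F^\top\bm H\bm F)^{-1}\bm F^\top\bm H\}\bm P .
\]
On the constraint set the determinant is $\det(\bm F^\top\bm H\bm F)\det(\bm G_0^\top\bm Z\bm G_0)$. The density of $\bm G_0^\top\bm\psi$ at zero is $(2\pi|\bm\psi|^2)^{-(k-1)/2}$. By the Cauchy--Binet formula, the conditional mean of $\det(\bm G_0^\top\bm Z\bm G_0)$ is $(k-1)!\,\mathrm e_{k-1}(\bm Z)$, where $\mathrm e_{k-1}$ is the elementary symmetric function of the eigenvalues. Now multiply by the $\chi^2_{k+1}$ density in a new variable $K$, and set $\lambda=\sigma\sqrt K/|\bm\psi|$. By the duplication formula the constants multiply to
\[
\frac{2\pi^{k/2}}{\Gamma(k/2)}\cdot\frac{(k-1)!}{(2\pi)^{(k-1)/2}}\cdot\frac1{2^{(k+1)/2}\Gamma\{(k+1)/2\}}=1 .
\]
Thus, $\varphi$ being the standard normal density in any dimension,
\begin{equation}\label{mid}
E\{h(\widehat{\bm v});\mathcal E\}=\int h(\bm v)\varphi(\bm\nu)e^{-K/2}\det(\bm F^\top\bm H\bm F)\,\lambda^{k-1}\mathrm e_{k-1}(\bm Z)\,\delta(\bm F^\top\bm\psi)\,\dd\bm\nu\,\dd\bm a\,\dd\sigma\,\dd K .
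\end{equation}

Let $N$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $\lambda\bm Z(\bm I+\lambda\bm Z)^{-1}$. Then $\lambda^{k-1}\mathrm e_{k-1}(\bm Z)=\det(\bm I+\lambda\bm Z)\Pr(N=k-1)$. Put $\bm C=(\bm I+\lambda\bm H)^{-1}=\operatorname{diag}(1-\dot\chi_l)$ and $\bm A=\bm I+\lambda\bm P\bm H\bm P$. By Schur complements, $\det\bm A=\bm\chi^\top\bm C\bm\chi/(K\det\bm C)$, and $\bm A^{-1}=\bm C-\bm C\bm\chi\bm\chi^\top\bm C/\bm\chi^\top\bm C\bm\chi$ on $\bm\chi^\perp$. Hence
\[
\det(\bm F^\top\bm H\bm F)\det(\bm I+\lambda\bm Z)=\frac{\det\bm A\,\det\{\bm F^\top(\bm I-\bm A^{-1})\bm F\}}{\lambda^{j+1}}=\frac{\det\bm M}{\lambda^{j+1}K\det\bm C}.
\]
Insert $1=\int(2K/\lambda)\delta(|\bm\chi|^2-K)\dd\lambda$ in (\ref{mid}) and change from $\bm\nu$ to $\bm g=\bm\nu+\bm\chi$. We have
\[
\dd\bm\nu=\det\bm C\,\dd\bm g,\qquad\varphi(\bm\nu)e^{-K/2}=\varphi(\bm g),\qquad\delta(\bm F^\top\bm\psi)=(\lambda/\sigma)^{j+1}\delta(\bm F^\top\bm\chi).
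\]
The integrand becomes $h\,\varphi(\bm g)\Pr(N=k-1)$ times $2\det\bm M/(\lambda\sigma^{j+1})$, which is the Jacobian of (\ref{root}). Also, $\bm Z-\bm H$ has rank at most $j+3$. The area formula and interlacing of eigenvalues now give the next lemma.

\begin{lemma}\label{lem2}
For Borel $h\ge0$ and $\bm g\sim N(\bm0,\bm I_n)$,
\[
E\{h(\widehat{\bm v});\mathcal E\}=\int_0^\infty E\sum_{\text{\rm roots at level }K}h(\bm v)\Pr(N=k-1)\,\dd K .
\]
The mean and variance of $N$ are within $j+3$ of $\sum\dot\chi_l$ and $\sum\dot\chi_l(1-\dot\chi_l)$.
\end{lemma}

Return to the solution of (\ref{state}). Given $(\bm w,y,g)$, let $B$ be Bernoulli with mean $\dot\chi$. For smooth $h(\bm w,y,g)$, integration by parts gives
\begin{equation}\label{stein}
E\{h(g\chi-B)\}=E(\dot h\chi),\qquad E(g\chi-B)^2=2\kappa .
\end{equation}
Define two spaces of square integrable variables,
\begin{align*}
\mathcal N&=\{c_0(\bm w)+\bm c_1^\top\bm w\chi+c_2\nu\chi+c_3B+\bm c_4^\top\bm wr\},\\
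\mathcal M&=\{c_0(\bm w)+\bm c_1^\top\bm wg+c_2(g^2-1)+c_3(g\chi-B)+\bm c_4^\top\bm wr\}.
\end{align*}
The symbol $\equiv$ denotes equality modulo $\mathcal N$. For constants $\bm c_1,c_2,c_3,\bm c_4$ put
\[
\bar\zeta=t-\bm c_1^\top\bm w\chi-c_2\nu\chi-c_3(\dot\chi-\kappa)-\bm c_4^\top\bm wr,\qquad
\zeta=\bar\zeta-E(\bar\zeta\mid\bm w)-c_3(B-\dot\chi).
\]
We differentiate $E\bar\zeta$ in $(\bm a,\sigma,\lambda)$. At fixed $g$, $\dd v=\dot v\{(\bm w^\top\dd\bm a+g\,\dd\sigma)/\sigma-\chi\,\dd\lambda/\lambda\}$. At fixed $v$, the derivatives of $\bm w\chi$ and $\nu\chi$ have mean zero by (\ref{state}), and $\dd\dot\chi=\dot\chi(1-\dot\chi)\dd\lambda/\lambda$. Integrating by parts,
\[
\dd E\bar\zeta=\sigma^{-1}E(\zeta g\bm w^\top)\dd\bm a+\sigma^{-1}E\{\zeta(g^2-1)\}\dd\sigma-\lambda^{-1}E\{\zeta(g\chi-B)\}\dd\lambda .
\]
Since $E\dot\chi=E(\nu\chi)+E(\chi^2)$ identically, Lemma~\ref{lem1} gives unique $\bm c_1,c_2,c_3$ that make $E\bar\zeta$ stationary. Then $E(\zeta r\bm w)=\bm0$ determines $\bm c_4$. With these constants, \emph{$\zeta$ is the unique variable such that $\zeta\equiv t$ and $\zeta\perp\mathcal M$}. Put
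\begin{gather}
m=E(t),\qquad s=\|\zeta\|,\qquad\omega=-E(r\chi)/\kappa,\qquad\Xi=g\chi-B-\kappa(g^2-1),\notag\\
\Lambda=\omega gr+\frac{\omega^2}{2(1-\kappa)}\,\Xi+\Lambda_0 .\label{Lambda}
\end{gather}
Stationarity gives $\partial m/\partial\kappa=c_3$. Let $m_n(\bm\beta)$ and $s_n(\bm\beta)$ be $m$ and $s$ computed with $(\mu_n,f/n)$ in place of $(\mu,\kappa)$.

Under $\mathcal H_{1n}$ we have $\eta_l=\bm w_l^\top\bm\beta_n+\tau_nu_l$ with $\bm u\sim N(\bm0,\bm I_n)$. The space $\col\bm X$ is spanned by $\bm X_1$, $\bm u$ and $f-1$ standard normal vectors independent of $(\bm u,\bm y)$. Accordingly, let $y$ have natural parameter $\bm w^\top\bm\beta+\tau u$ with $u\sim N(0,1)$, evaluate $r,\psi,t$ at a free value $\bm\vartheta$ instead of $\bm\beta$, and add $a_0u$ to $x$, keeping $\nu=g-\chi$. Consider the equations in $\bm\xi=(\bm\vartheta,a_0,\bm a,\sigma,\lambda)$,
\begin{equation}\label{ext}
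E(\bm wr,\ u\chi,\ \bm w\chi,\ \nu\chi,\ \chi^2)=(\bm0,0,\bm0,0,\kappa).
\end{equation}
For $S_2$ we append $\bm d$ and its normal equation; as $E(t_2)$ is stationary in $\bm d$, nothing else changes. At $\tau=0$ the Jacobian is block triangular, and non-singular by (\ref{jac}) applied to $(\bm w,u)$. So there is a smooth solution $\bm\xi(\tau)$. By symmetry $a_0$ is odd in $\tau$ and the other coordinates are even. Relative to $\tau=0$, the density of $y$ is $1+\tau ur+\tau^2u^2(r^2-D)/2+\cdots$, so $E(u\chi)=0$ gives $a_0/\sigma=\omega\tau+O(\tau^3)$.

At $\tau=0$, the function $E\bar\zeta-m(\bm\vartheta)$ is stationary in all of $\bm\xi$. For $a_0$ this follows by symmetry. For $\bm\vartheta$, differentiate the identity $E\bar\zeta=m(\bm\beta)$ along the solutions of (\ref{state}), with the constants held fixed: the change in the law of $y$ contributes $E(\zeta r\bm w)=\bm0$. At $\bm\xi(\tau)$, by (\ref{ext}), $E(t)$ is the mean of the original $\bar\zeta$ with $g+a_0u/\sigma$ in place of $g$. The even coordinates move by $O(\tau^2)$ and may be frozen. Hence
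\begin{align}
E(t)-m(\bm\vartheta)&=\tau^2E\bigl[\zeta\{\tfrac12\omega^2(g^2-1)+\omega gr+\tfrac12(r^2-D)\}\bigr]+o(\tau^2)\notag\\
&=\tau^2E(\zeta\Lambda)+o(\tau^2).\label{drift}
\end{align}
Let $\bm\xi_n$ solve (\ref{ext}) for $(\mu_n,f/n,\bm\beta_n,\tau_n)$. All the expectations converge locally uniformly with their derivatives, so (\ref{drift}) also holds along this sequence, with $m_n$ for $m$.

Now condition on $(\bm y,\bm u)$ and use Lemma~\ref{lem2} with $\bm W=(\bm X_1,\bm u)$ and $k=f-1$. Fix $z\in\mathbb R$ and let $K=f+z\sqrt n$. The equation for $\widetilde{\bm\theta}_1$ and (\ref{root}) together form the sample version of (\ref{ext}). At $\bm\xi_n$ its averages are in error by $O_p(n^{-1/2})$, and their derivatives converge locally uniformly. By the inverse function theorem there is, with probability tending to one, a root $\widehat{\bm\xi}=\bm\xi_n+O_p(n^{-1/2})$. Use $f/n$ for $\kappa$ in $\bar\zeta$, and put
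\[
Y_1=n^{-1/2}\sum_l\{\bar\zeta_l(\bm\xi_n)-m_n(\bm\vartheta_n)\},\qquad Y_2=n^{-1/2}\sum_l(g\chi-\dot\chi)_l(\bm\xi_n).
\]
At the root, $\sum g_l\chi_l=K$ and $\sum t_l=\sum\bar\zeta_l+c_3(\sum\dot\chi_l-f)$. Since $E(g\chi-\dot\chi)=0$ for all $\bm\xi$, and $E\bar\zeta-m$ is stationary, Taylor expansion gives
\[
\frac{\sum\dot\chi_l-f}{\sqrt n}=z-Y_2+o_p(1),\qquad\frac{\sum t_l-nm_n(\widetilde{\bm\theta}_1)}{\sqrt n}=Y_1+c_3(z-Y_2)+o_p(1).
\]
By Lyapunov's theorem and (\ref{drift}), $(Y_1,Y_2)$ has a normal limit, in which $Y_1$ has mean $\epsilon E(\zeta\Lambda)$ and variance $E\var(\bar\zeta\mid\bm w)$. The point probabilities of a sum $N$ of independent Bernoulli variables differ from the matching normal density by at most $C/\var N$ (Platonov's theorem; see Pitman, 1997). So $\sqrt n\Pr(N=k-1)=\varphi_0(z-Y_2)+o_p(1)$, where $\varphi_0$ is the centred normal density with variance $E\{\dot\chi(1-\dot\chi)\}$.

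Let $T_n=n^{-1/2}\{S-nm_n(\widetilde{\bm\theta}_1)\}$ and let $0\le h\le1$ be continuous. Keeping only this root in Lemma~\ref{lem2} and using Fatou's lemma, we get, in terms of the limiting $(Y_1,Y_2)$,
\[
\liminf E\{h(T_n);\mathcal E\}\ge E\int h\{Y_1+c_3(z-Y_2)\}\varphi_0(z-Y_2)\dd z=E\int h(Y_1+c_3z)\varphi_0(z)\dd z .
\]
The same holds for $1-h$, and the two right sides add to one. We obtain the following.

\begin{proposition}\label{prop}
Under $\mathcal H_{1n}$ the fit exists with probability tending to one, and $T_n$ converges in law to $N\{\epsilon E(\zeta\Lambda),s^2\}$ for every additive statistic. If $s>0$, the test that rejects when
\begin{equation}\label{test}
S>nm_n(\widetilde{\bm\theta}_1)+z_\alpha\sqrt n\,s_n(\widetilde{\bm\theta}_1),\qquad\Phi(z_\alpha)=1-\alpha,
\end{equation}
has limiting size $\alpha$ and limiting power $\Phi(\epsilon e-z_\alpha)$, where $e=E(\zeta\Lambda)/\|\zeta\|$.
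\end{proposition}

We call $e$ the \emph{efficacy}. All tests are calibrated by (\ref{test}), so they are compared at the same size.

\section{Main result}

We first bound the efficacy. By (\ref{stein}), $\Xi$ is orthogonal to $\bm wg$, to $g^2-1$ and to all functions of $(\bm w,y)$. Also $E(\Xi^2)=2\kappa(1-\kappa)$ and $E(gr\Xi)=-\kappa\omega$. It follows that $\Lambda\perp\mathcal M$, and that
\begin{equation}\label{norm}
\|\Lambda\|^2=\omega^2I-\frac{\kappa\omega^4}{2(1-\kappa)}+J=e_*^2-\frac{(1-\kappa)I^2}{2\kappa}(1-R)^2,
\end{equation}
where
\begin{equation}\label{estar}
e_*=\biggl\{\frac{(1-\kappa)I^2}{2\kappa}+J\biggr\}^{1/2},\qquad R=\frac{\kappa\omega^2}{(1-\kappa)I}.
\end{equation}
By the Cauchy--Schwarz inequality, $|e|\le\|\Lambda\|$. Since $\|\chi-\kappa g\|^2=\kappa(1-\kappa)$, $R$ is the squared cosine of the angle between $r$ and $\chi-\kappa g$. If $R=1$, then $\dot\chi=\kappa$ almost surely, so $\psi_0'(v)$ takes a single value for all $v$ and almost all $\bm w$. For the likelihood fit this makes $b''$ constant, so the response is normal. For the one-step fit it makes $D$ almost surely constant.

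Substituting $g=\nu+\chi$ in (\ref{Lambda}) gives $\Xi\equiv(1-\kappa)\chi^2-\kappa\nu^2$. As $\nu r\equiv\nu\psi_0$, we find
\begin{equation}\label{tstar}
2\Lambda\equiv t_*:=(r+\omega\chi)^2+2\omega\nu\psi_0-RI\nu^2 .
\end{equation}
For least squares, (\ref{state}) is solved by $\bm a=\bm0$, $\lambda=\kappa/(1-\kappa)$ and $\sigma^2=\lambda I$. Then $\chi=\kappa(g-r/\sigma)$, $\omega=I/\sigma$ and $R=1$. Thus $t_*=v^2+v^2/\lambda=v^2/\kappa\equiv rv/\kappa$. By uniqueness $\zeta_5=2\kappa\Lambda$, and therefore
\begin{equation}\label{S5}
m=\kappa I,\qquad s=2\kappa e_*,\qquad e=e_*\qquad\text{for }S_5 .
\end{equation}

We now show that $e_*$ cannot be exceeded. Let $\bm P_1$ project onto $\col\bm X_1$ and put $n'=n-q$. Let $\bm Q$ be the Gram--Schmidt frame of $(\bm I-\bm P_1)\bm X_2$, which is uniformly distributed in $(\col\bm X_1)^\perp$. Let $\mathbb P_{\bm\beta,\tau}$ be the law of $(\bm y,\bm Q)$ when
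\[
\bm\eta=\bm X_1\bm\beta+\tau\bm u,\qquad\bm u=\bm P_1\bm u_0+\bm Q\bm z .
\]
Here $\bm u_0$, $\bm z$ and $\bm Q$ are independent, $\bm u_0\sim N(\bm0,\bm I_n)$, and $\bm z\in\mathbb R^f$ is spherically symmetric with $|\bm z|^2\sim\chi^2_{n'}$. By rotational symmetry, $(\bm y,\col\bm X)$ has its true law under $\mathbb P_{\bm\beta,\tau}$. We claim that any tests $\phi_n(\bm y,\bm Q)$ of asymptotic level $\alpha$ satisfy
\begin{equation}\label{claim}
\limsup\int\phi_n\,\dd\mathbb P_{\bm\beta_n,\tau_n}\le\Pi_*:=\Phi(\epsilon e_*-z_\alpha).
\end{equation}

Write $\tau=\tau_n$, and let $E_0$ refer to the null sequence $\bm\beta_n+\tau^2\bm\beta_*$, with natural parameters $\eta_l^0$. Put $o_l=-\bm w_l^\top\bm\beta_*$, $v_l=\tau u_l+\tau^2o_l$ and
\[
L_n=E\Bigl[\exp\sum_l\{y_lv_l-b(\eta_l^0+v_l)+b(\eta_l^0)\}\,;\ \max_l|u_l|\le\log n\Bigr],
\]
the expectation being over $(\bm u_0,\bm z)$. Up to a measure of mass $o(1)$, $L_n$ is the likelihood ratio of $\mathbb P_{\bm\beta_n,\tau}$. Let $\bm u'$ be a second copy with the same $\bm Q$. The pair $(\bm u,\bm u')$ differs in law from two independent standard normal vectors only through the cosine $c$ between their projections on $(\col\bm X_1)^\perp$. This cosine has density $p_f$ instead of $p_{n'}$, where $p_d(c)\propto(1-c^2)^{(d-3)/2}$. Thus, with independent standard normal $\bm u,\bm u'$,
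\begin{gather*}
E_0L_n^2=E\Bigl\{\frac{p_f(c)}{p_{n'}(c)}\exp\sum_l\Delta_l\,;\ \max_l(|u_l|,|u_l'|)\le\log n\Bigr\},\\
\Delta_l=b(\eta_l^0+v_l+v_l')-b(\eta_l^0+v_l)-b(\eta_l^0+v_l')+b(\eta_l^0).
\end{gather*}
On the truncation event, dropping the subscript,
\[
\Delta=b''vv'+\tfrac12b^{(3)}vv'(v+v')+b^{(4)}\{\tfrac14v^2v'^2+\tfrac16vv'(v^2+v'^2)\}+o(n^{-1}).
\]
Since $J=E(b''o^2+b^{(3)}o+b^{(4)}/4+D^2/2)$, with $o=-\bm w^\top\bm\beta_*$, it follows that
\[
\sum\Delta_l=\tau^2\sum b''(\eta_l^0)u_lu_l'+\epsilon^2\{J-E(D^2)/2\}+o_p(1).
\]
The first sum on the right and $Z=n^{-1/2}\sum u_lu_l'$ are asymptotically jointly normal, with variances $\epsilon^2E(D^2)$ and $1$ and covariance $\epsilon I$. Moreover $p_f(c)/p_{n'}(c)=\sqrt\kappa\exp\{(1-\kappa)Z^2/2\}+o_p(1)$.

The integrands are uniformly integrable, by H\"older's inequality. Indeed, the $a$th moment of $p_f/p_{n'}$ is a beta integral that stays bounded if $1<a<1/(1-\kappa)$. Also, the truncated $\Delta_l$ are independent, uniformly small, and have first two moments $O(n^{-1})$, so all moments of the truncated $\exp\sum\Delta_l$ are bounded. Evaluating the limiting Gaussian integral gives
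\[
E_0L_n^2\to\exp\{\epsilon^2J+\epsilon^2I^2(\kappa^{-1}-1)/2\}=\exp(\epsilon^2e_*^2).
\]

We identify $L_n$ from its second moment, in the manner of Janson (1995). Let $Z_n$ be the standardised $S_5$, let $Z\sim N(0,1)$, and put $L=\exp(\epsilon e_*Z-\epsilon^2e_*^2/2)$. Proposition~\ref{prop} and (\ref{S5}) give the limit law of $Z_n$ under both hypotheses. Hence, for bounded continuous $h$,
\[
E_0\{L_n-h(Z_n)\}^2\to EL^2-2E\{Lh(Z)\}+Eh(Z)^2=E\{L-h(Z)\}^2,
\]
which can be made arbitrarily small. So $E_0(L_n-k)_+\to E(L-k)_+$ for each $k>0$. Now $E_0(\phi_nL_n)\le kE_0\phi_n+E_0(L_n-k)_+$. Taking for $k$ the value of $L$ at $Z=z_\alpha$ proves (\ref{claim}).

To remove the restriction to invariant tests we use, as Giri and Kiefer (1964) did, the subgroup in which $\bm A$ is upper triangular with positive diagonal. It fixes $(\bm\beta_n,\tau_n)$ and has maximal invariant $(\bm y,\bm Q)$. It is solvable, so the Hunt--Stein theorem applies (Bondar and Milnes, 1981; Lehmann and Romano, 2005, Theorem 8.5.1): for any test there is a test $\phi_n(\bm y,\bm Q)$ whose power lies between the infimum and the supremum of the original power over each orbit. In particular, asymptotic level $\alpha$ is preserved.

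Take $\bm\Sigma=\bm I$, $\bm\Gamma=\bm0$ and $\bm\theta_1=\bm\beta$. Then $(\bm I-\bm P_1)\bm X_2=\bm Q\bm T$, where $\bm T$ is upper triangular and independent of $\bm Q$, with independent entries $T_{jj}^2\sim\chi^2_{n'-j+1}$ and $T_{ji}\sim N(0,1)$ for $i>j$. Put $c_n=\epsilon/(\kappa\sqrt n)$. Draw the coordinates of $\bm\theta_2$, for $j=f,\ldots,1$, as
\[
\theta_{2j}=\pm\Bigl\{B_j\Bigl(c_n-\sum_{i>j}\theta_{2i}^2\Bigr)\Bigr\}^{1/2},\qquad B_j\sim\text{Beta}\{1/2,(n'-j)/2\},
\]
with independent $B_j$ and fair signs. Since $B_jT_{jj}^2\sim\chi^2_1$, the $j$th coordinate of $\bm T\bm\theta_2$ is $N(0,c_n)$ given the later rows of $\bm T$ and the later coordinates of $\bm\theta_2$. So $\bm T\bm\theta_2\sim N(\bm0,c_n\bm I_f)$, as under Zellner's $g$-prior. Since $|\bm T\bm\theta_2|^2/|\bm\theta_2|^2\sim\chi^2_{n'}$, we have $\sqrt n|\bm\theta_2|^2\to\epsilon$ in probability.

The vector $\tau\bm z$ is also $N(\bm0,c_n\bm I_f)$ when $\tau^2/c_n\sim\text{Beta}\{f/2,(n'-f)/2\}$. The two resulting mixtures differ only in the terms $\bm P_1\bm X_2\bm\theta_2$ and $\tau\bm P_1\bm u_0$ of $\bm\eta$. These have length $o_p(1)$, while $\max|\eta_l|=O_p(1)$, so by Pinsker's inequality deleting them changes the law of $(\bm y,\bm Q)$ by $o(1)$ in total variation. By (\ref{claim}), the prior average power of $\phi_n$ is at most $\Pi_*+o(1)$. Its power therefore obeys this bound at some points with $\sqrt n\tau_n^2\to\epsilon$, and so does the power of the original test somewhere on their orbits. We have established the main result.

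\begin{theorem}\label{main}
Assume (A1)--(A4), let $\epsilon>0$, and let $\Pi_*=\Phi(\epsilon e_*-z_\alpha)$ with $e_*$ given by (\ref{estar}).
\begin{enumerate}
\item[(a)] An invariant test of asymptotic level $\alpha$ has upper limiting power at most $\Pi_*$ along every sequence $\mathcal H_{1n}$. Any test of asymptotic level $\alpha$ obeys this bound along some sequence $\mathcal H_{1n}$.
\item[(b)] The test based on $S_5$ has limiting power $\Pi_*$ along every sequence $\mathcal H_{1n}$.
\item[(c)] The test based on an additive statistic with $s>0$ has limiting power $\Phi(\epsilon e-z_\alpha)$ along every sequence $\mathcal H_{1n}$, where
\[
e^2\le e_*^2-\frac{(1-\kappa)I^2}{2\kappa}(1-R)^2 .
\]
For the likelihood fit, $R<1$ unless the response is normal. For the one-step fit, $R<1$ unless $b''(\bm w^\top\bm\beta)$ is $\mu$-almost surely constant.
\end{enumerate}
\end{theorem}

If $D$ is constant, the one-step and least squares fits have the same $\chi$, and $t_3=t_5/D$. This gives a corollary.

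\begin{corollary}\label{cor}
If the null hypothesis is simple ($q=0$), or its only parameter is an intercept, the score test is asymptotically uniformly most powerful invariant and asymptotically maximin.
\end{corollary}

\section{Power comparisons among the four tests}

To apply Theorem~\ref{main} to $S_1,\ldots,S_4$ we must check that $s>0$. Suppose that $\zeta=0$. Then $c_3=0$, because $0<\dot\chi<1$. So for almost all $(\bm w,y)$ and all $v$,
\[
t=(kv+k_1)\{\psi_0(v)-r\}+k_2r+k_3,
\]
where $k$ is a constant and $k_1,k_2,k_3$ depend only on $\bm w$. Given $\bm w$, $r$ takes at least two values, so we may equate coefficients of $r$. For $t=rv$ we get $k=-1$, and $(k_1-v)\psi_0(v)$ must be constant, which is false. For $t_1$ we get $k=-2$, and differentiation gives $(k_1-2v)\psi_0'(v)=0$, also false. For $t_2$ we get $k=0$, so $t_2$ is monotone in $v$; but it vanishes at one point and is positive elsewhere. Hence $s>0$ in all four cases.

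Let $e_i$ and $\Pi_i=\Phi(\epsilon e_i-z_\alpha)$ be the efficacy and local power of $S_i$. The following conclusions hold for every $\kappa\in(0,\kappa^*)$, every level, every $\epsilon>0$ and every direction of departure from $\mathcal H_0$:
\begin{itemize}
\item if the response is not normal, $\Pi_5>\max(\Pi_1,\Pi_2,\Pi_4)$;
\item $\Pi_5\ge\Pi_3$, with equality if and only if $b''(\bm w^\top\bm\beta)$ is $\mu$-almost surely constant;
\item if the response is not normal and this variance is constant, $\Pi_3>\max(\Pi_1,\Pi_2,\Pi_4)$.
\end{itemize}
In the last case the score test is uniformly superior to its three rivals. If instead the null variance is not constant, all four are uniformly inferior to the test based on $S_5$.

\section{One-parameter null model}

Let $\bm w_l=1$, so that under $\mathcal H_0$ the responses are a random sample from a one-parameter natural exponential family. This is the usual test of significance of the regression. Let $\gamma=b^{(3)}(\beta)/b''(\beta)^{3/2}$ be the null skewness. Rescaling the response leaves $S_1,\ldots,S_4$ unchanged, so we take $D=1$. We expand the efficacies as $\rho=\sqrt\kappa\to0$. For functions of $(y,g)$, $O(\cdot)$ refers to every $L^j$ norm. The remainders are controlled because the derivatives of $b$ grow at most exponentially and $r$ has all exponential moments.

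With $\sigma=\rho\sigma_1$ and $\lambda=\rho^2\lambda_1$, equations (\ref{state}) read
\[
E\psi=0,\qquad\lambda_1E\{\psi'/(1+\lambda\psi')\}=1,\qquad\lambda_1^2E\psi^2=\sigma_1^2 .
\]
They are even in $\rho$, and at $\rho=0$ have the non-degenerate solution $(a,\sigma_1,\lambda_1)=(0,1,1)$. Hence $a$, $\sigma_1-1$ and $\lambda_1-1$ are $O(\rho^2)$. It follows that
\[
v=\rho g+O(\rho^2),\qquad\chi-\kappa g=-\rho r+O(\rho^3),\qquad\rho\omega=1+O(\rho^2),\qquad1-R=O(\rho^4).
\]
So $\|\Lambda\|^2/e_*^2=1-O(\kappa^4)$, by (\ref{norm}). Since $\psi_0=v+\gamma v^2/2+O(\rho^3)$, (\ref{tstar}) gives
\[
\kappa t_*=2(v-a)\psi_0-(v-a)^2+O(\rho^4)=v^2+\gamma v^3+O(\rho^4).
\]
The space $\mathcal N$ contains $\psi_0$ and $v\psi_0-rv$, and in $t_2$ we have $d=O(\rho^2)$. Therefore
\[
t_i\equiv v^2+(1-k_i)\gamma v^3+O(\rho^4),\qquad k_1=\tfrac13,\quad k_2=0,\quad k_4=\tfrac12 .
\]
As $\rho^3g=\rho^2\psi_0+O(\rho^4)$, we may write $t_i\equiv2\kappa\Lambda-\rho^3h_i$ with $h_i=k_i\gamma(g^3-3g)+O(\rho)$.

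Consider the two lists
\[
1,\ r,\ \psi_0/\rho,\ t_*,\ (B-\kappa)/\rho\qquad\text{and}\qquad1,\ r,\ g,\ g^2-1,\ (g\chi-B)/\rho .
\]
Both are bounded in $L^2$, and the second spans $\mathcal M$. By (\ref{stein}), the matrix of inner products between them tends to a triangular matrix with diagonal $(1,1,1,2,-1)$, and the inner products of $h_i$ with the second list are $O(\rho)$. So some combination $n_i$ of the first list, with coefficients $O(\rho)$, makes $h_i-n_i\perp\mathcal M$. Modulo $\mathcal N$, $n_i$ is an $O(\rho)$ multiple of $\Lambda$. By uniqueness,
\[
\zeta_i=\{2\kappa+O(\kappa^2)\}\Lambda-\rho^3(h_i-n_i).
\]
Now $\|2\kappa\Lambda\|^2\sim2\kappa$ and $\|h_i-n_i\|^2\to6k_i^2\gamma^2$, and $g^3-3g$ is asymptotically orthogonal to $\Lambda/\|\Lambda\|$. The angle between $\zeta_i$ and $\Lambda$ is thus acute, with squared sine $3k_i^2\gamma^2\kappa^2+o(\kappa^2)$. Together with Section 4, this yields the following ranking.

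\begin{theorem}\label{rank}
If the null model has only an intercept, then $e_3=e_*$ and, as $\kappa\to0$,
\[
\frac{e_2^2}{e_*^2}=1-o(\kappa^2),\qquad\frac{e_1^2}{e_*^2}=1-\frac{\gamma^2\kappa^2}3+o(\kappa^2),\qquad\frac{e_4^2}{e_*^2}=1-\frac{3\gamma^2\kappa^2}4+o(\kappa^2).
\]
If $\gamma\ne0$, there is $\kappa_0>0$ such that $\Pi_3>\Pi_2>\Pi_1>\Pi_4$ for all $\kappa\in(0,\kappa_0)$, all levels and all $\epsilon>0$.
\end{theorem}

The constants $k_i$ are already visible in fixed dimension. For a natural exponential family with unit variance, the coefficients of Lemonte and Ferrari (2012, Section 5) satisfy $a_{33}-a_{i3}=k_i\gamma\epsilon^3/2$ in their notation. There these differences change sign with the direction of the alternative. Here they enter squared, as losses. We list some particular models.

\begin{enumerate}
\item Normal, with known variance: the four statistics coincide, and all attain $\Pi_*$.
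\item Poisson, with null mean $\phi$: $\gamma^2=1/\phi$. The score test is strictly best for all $\kappa<\kappa^*$, and $\Pi_3>\Pi_2>\Pi_1>\Pi_4$ for small $\kappa$.
\item Binomial, with index $M$ and null probability $\phi\ne1/2$: $\gamma^2=(1-2\phi)^2/\{M\phi(1-\phi)\}$, and the same conclusions hold.
\item Binary logistic, with $q=0$: $I=1/4$, $J=0$ and $\kappa^*=1/2$. The score test is again strictly best.
\end{enumerate}

The last model shows that the losses need not be small. Let $\kappa\uparrow1/2$. By symmetry we compute given $y=1$. Then $r=1/2$ and $\chi=-L/(1+e^v)<0$, where $L=\lambda/\sigma$. Put $g_-=\max(-g,0)$. Since $\kappa=E(g\chi)\le-E(g_-\chi)$, we have $\|\chi+g_-\|^2\le1/2-\kappa\to0$. Consequently $L\to\infty$, $v\to\infty$ in probability and $\omega\to(2\pi)^{-1/2}$.

For the likelihood ratio, let $c=\sigma^2/\lambda$ and $A=\chi^2-t_1/c$, so that $\dot A=2\chi$. By (\ref{stein}), $\zeta_1/c=g\chi-B-(A-EA)$, since this variable is orthogonal to $\mathcal M$. Hence $e_1=\kappa\omega^2/(\var A-2\kappa)^{1/2}$. The Gaussian Poincar\'e inequality gives $\var A\to\var(g_-^2)=5/4$. Thus $e_1\to1/(2\pi)$, while $e_*^2\to1/32$.

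For the Wald statistic, $t_2=v^2e^v/(1+e^v)^2$ is bounded. So $m=E(t_2)\to0$, while $Lm=E\{|\chi|v^2e^v/(1+e^v)\}\to\infty$. Put $h=\nu\chi$, so that $Eh_+=Eh_-$. It is positive exactly when $g<-L/2$, and there $h\le g^2$ and $g\nu\le g^2$. Also $g\nu\le0$ on $(-L/2,0)$, and $g|\chi|\le h_-$ for $g>0$. Therefore
\[
\tfrac12-\kappa=E(g\nu;g<0)+E(g|\chi|;g>0)\le2E(g^2;g<-L/2)=o(m).
\]
By the mean value theorem, $c_3=\partial m/\partial\kappa\to-\infty$ along some sequence $\kappa\uparrow1/2$.

Next, $\sigma h_-=v_+|\chi|\le|\chi|\log(L/|\chi|)\le|\chi|\log L+1$, and $\sigma Eh_-\to\infty$. So $E(g^2h_-)=O(\log L)Eh_+$, whereas $E(g^2h_+)\ge L^2Eh_+/4$. By the Cauchy--Schwarz inequality, $E(gh)=o\{E(g^2h)\}$. The condition $\zeta_2\perp g^2-1$ gives $c_2E(g^2h)=O(|c_3|)$, so $c_2E(gh)=o(|c_3|)$. Finally, $E(g\dot\chi)=E\{(g^2-1)\chi\}\to-(2\pi)^{-1/2}$. Along the sequence, then,
\[
E(\zeta_2\Lambda)=\tfrac12\omega E\{g(t_2-c_2h-c_3\dot\chi)\}=c_3\{(4\pi)^{-1}+o(1)\}<0 .
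\]
The efficacy is continuous in $\kappa$, so we obtain a final statement.

\begin{proposition}
In binary logistic regression with $q=0$, $e_1^2/e_*^2\to8/\pi^2$ as $\kappa\uparrow1/2$. There is a non-empty open set of $\kappa\in(0,1/2)$ on which $e_2<0$. For these $\kappa$ the Wald test has limiting power below its level at every local alternative with $\epsilon>0$.
\end{proposition}

This resembles the effect found by Hauck and Donner (1977) for distant alternatives, but it occurs here at alternatives that converge to the null hypothesis.

\section{Discussion}

With a fixed number of restrictions, local power to order $n^{-1/2}$ does not select one of the four tests. With many restrictions, limiting power already does. By Theorem~\ref{main}(c), the loss of the likelihood ratio, Wald and gradient tests cannot be removed by choosing another additive function of the likelihood fit. The unavoidable part is governed by $1-R$, which measures how far that fit is from being linear in the residual.

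Following Terrell (2002), Lemonte and Ferrari (2012) suggested replacing the maximum likelihood estimator in the gradient statistic by a less biased one, to improve the null approximation. Our results give a reason, based on power, for a replacement of this kind. With Gaussian covariates, least squares estimates a multiple of the true slope vector (Brillinger, 1982), and using it makes the gradient test optimal. By (\ref{S5}), the resulting test needs only the restricted estimator and one linear regression; equations (\ref{state}) need not be solved.

Our proofs use Gaussian tested covariates, a canonical link and a fixed number of nuisance parameters. We have not shown that the conclusions extend to other designs, or to $q$ of order $n$. The order of $\Pi_1$, $\Pi_2$ and $\Pi_4$ among themselves over the whole range of $\kappa$ also remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

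Asgari, K., Montanari, A., Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Bondar, J.V., Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete}, 57, 103--128.

Brillinger, D.R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.

Cand\`es, E.J., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48, 27--42.

Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166, 935--969.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110, 14557--14562.

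Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

Giri, N., Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. \emph{Ann. Math. Statist.}, 35, 21--35.

Goeman, J.J., van Houwelingen, H.C., Finos, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. \emph{Biometrika}, 98, 381--390.

Guo, B., Chen, S.X. (2016). Tests for high dimensional generalized linear models. \emph{J. R. Stat. Soc. B}, 78, 1079--1102.

Harris, P., Peers, H.W. (1980). The local power of the efficient scores test statistic. \emph{Biometrika}, 67, 525--529.

Hauck, W.W., Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. \emph{J. Amer. Statist. Assoc.}, 72, 851--853.

Hayakawa, T. (1975). The likelihood ratio criterion for a composite hypothesis under a local alternative. \emph{Biometrika}, 62, 451--460.

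Ingster, Y.I., Tsybakov, A.B., Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4, 1476--1526.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4, 369--405.

Koriyama, T., Bellec, P.C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. \emph{Proc. Mach. Learn. Res.}, 267. arXiv:2501.03163.

Lehmann, E.L., Romano, J.P. (2005). \emph{Testing Statistical Hypotheses}, 3rd edn. Springer.

Lemonte, A.J., Ferrari, S.L.P. (2012). The local power of the gradient test. \emph{Ann. Inst. Statist. Math.}, 64, 373--381. arXiv:1004.5543.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Maillard, A., Ben Arous, G., Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proc. Mach. Learn. Res.}, 107, 287--327.

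Mukerjee, R. (1990). Comparison of tests in the multiparameter case II: a third-order optimality property of Rao's test. \emph{J. Multivariate Anal.}, 33, 31--48.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A}, 77, 279--303.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 356--366.

Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.}, 18, 779--789.

Sur, P., Cand\`es, E.J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116, 14516--14525.

Sur, P., Chen, Y., Cand\`es, E.J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields}, 175, 487--558.

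Terrell, G.R. (2002). The gradient statistic. \emph{Computing Science and Statistics}, 34, 206--215.

Thrampoulidis, C., Abbasi, E., Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 64, 5592--5628.

\endgroup
\end{document}
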